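\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Conv}{\operatorname{Conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\longthmtitle}[1]{\mbox{}\textup{\textbf{(#1):}}}

\begin{document}

\begin{abstract}
In the localmax model of attention, each token moves toward the mean of the tokens whose score is within a threshold of the best score. Cimeti\`ere, Chiri and Gharesifard proved that the tokens near the vertices of a limiting polytope converge geometrically, and left open the behavior of the other tokens. We prove that, for all parameters and every query--key matrix $A$, the whole configuration converges geometrically to a periodic orbit, unless the initial configuration lies in a closed set of Hausdorff codimension at least one. We then determine when periods larger than one occur. If $A$ has rank at most one or $A+A^T$ is negative semidefinite, every trajectory converges. For every other $A$, convergence fails on an open set of initial configurations once the number of tokens exceeds an absolute constant. For $A=\Id$, five tokens in the plane realize every period on an open set, and have uncountable limit sets along a hypersurface, so the codimension is optimal. We also find the optimal radius in the theorem on quiescent sets.
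\end{abstract}

\title{Convergence and periodic orbits in localmax attention dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

The attention layers of a Transformer~\cite{V} can be viewed as an interacting particle system, with tokens as particles and depth as time. For softmax attention with identity value matrix and positive definite query--key matrix, Geshkovski, Letrouit, Polyanskiy and Rigollet~\cite{GLPR} showed that the rescaled tokens cluster at distinguished points of a convex polytope. Alcalde, Fantuzzi and Zuazua~\cite{AFZ} proved convergence of all tokens for the discrete-time hardmax model, in which a token attends only to the tokens of maximal score. That model is related to the Frank--Wolfe method in~\cite{AGR}.

Cimeti\`ere, Chiri and Gharesifard~\cite{CCG} introduced the \emph{localmax dynamics}, in which a token also attends to the tokens whose score is nearly maximal. The tolerance is set by an alignment sensitivity parameter $\delta>0$, and the step size by a parameter $\alpha>0$. Working with the query--key matrix $A=\Id$, they proved that the convex hull of the tokens decreases to a polytope $K$. Their main theorem for fixed $\delta$~\cite[Theorem~4.1]{CCG} concerns a ball of radius $\eps\le\delta/(2+2\alpha)$ around a nonzero vertex of $K$: eventually no token enters or leaves it, and the tokens inside converge geometrically to the vertex. They obtain convergence of all tokens when $\delta=\delta(t)$ tends to zero. For fixed $\delta$, the convergence question is the first open problem of~\cite[Section~7.1]{CCG}, and we know of no later work that settles it.

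Two general theories are close to this question. Chazelle~\cite{C} proves almost sure asymptotic periodicity for diffusive influence systems, after shifting the switching surfaces at random and imposing an agreement rule and a timeout on the interactions. For piecewise contractions, asymptotic periodicity for almost every parameter is proved by Bruin and Deane~\cite{BD} for planar families, and by Gaiv\~ao and Pires~\cite{GP} under an entropy hypothesis and a transversality hypothesis, which they verify for affine maps on polyhedral partitions. These results do not apply as they stand. We keep the localmax map fixed, it is not a piecewise contraction, and its switching surfaces are curved. Nor do they decide whether localmax has any nonconstant periodic orbit.

\subsection*{Statement of contributions}
Consider $n$ tokens in $\R^d$. The following results hold for all $\alpha,\delta>0$.

First, we extend~\cite[Theorem~4.1]{CCG} to every matrix $A$, every vertex and every radius $\eps<\delta$, and the bound $\delta$ is optimal (Theorem~\ref{thm:leaders} and Corollary~\ref{cor:quiescent}).

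Second, we describe all the tokens. Outside a closed set of initial configurations of Hausdorff dimension at most $nd-1$, the trajectory converges to a periodic orbit at an explicit geometric rate (Theorem~\ref{thm:periodic}).

Third, we answer the convergence question. All trajectories converge, for all $n$, if and only if $\rank A\le1$ or $A+A^T$ is negative semidefinite. For the other matrices, convergence fails on an open set (Theorem~\ref{thm:class}). This includes every positive definite $A$ in dimension $d\ge2$.

Finally, for $A=\Id$, $d\ge2$ and $n\ge5$, every period occurs on an open set. For $n=5$, asymptotic periodicity fails on a hypersurface, so the bound $nd-1$ is attained (Theorem~\ref{thm:five}).

Several of our tools are borrowed. The strategy of weighing the number of itineraries against the rate of contraction is that of~\cite{C,GP}, and the control of entropy by local branching is in the spirit of~\cite{KR}. To bound the branching, we adapt the use of invariant measures on Noetherian spaces from work on the dynamical Mordell--Lang problem~\cite{G,P}. The interval maps in Section~\ref{sec:five} are classical~\cite{Ke,LN,GLN}, and only their realization by localmax is new. Apart from textbook facts, the proofs rely on one outside result, a volume estimate of Wongkew~\cite{W}.

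\section{The dynamics and problem statement}

Fix $\alpha,\delta>0$ and a matrix $A\in\R^{d\times d}$, and put
\[
h=\frac{\alpha}{1+\alpha},\qquad \rho=1-\frac hn .
\]
We write $|\cdot|$ for the Euclidean norm and equip $X=(\R^d)^n$ with the norm $\|x\|=\max_i|x_i|$. The \emph{localmax dynamics} is
\begin{equation}\label{eq:dyn}
x_i(t+1)=(1-h)\,x_i(t)+\frac{h}{\#C_i(t)}\sum_{j\in C_i(t)}x_j(t),
\end{equation}
where $C_i(t)=C_i(x(t))$ and
\begin{equation}\label{eq:neigh}
C_i(x)=\Big\{j\in[n] : \max_{k\in[n]}\ip{Ax_i}{x_k-x_j}\le\delta|Ax_i|\Big\}.
\end{equation}
We say that $i$ \emph{sees} $j$ if $j\in C_i(x)$. Let $u(y)=Ay/|Ay|$ if $Ay\neq0$, and $u(y)=0$ otherwise. Then $i$ sees $j$ exactly when the \emph{gap} $\max_k\ip{u(x_i)}{x_k-x_j}$ is at most $\delta$. Multiplying $x(0)$ and $\delta$ by the same positive number rescales the trajectory and preserves the neighborhoods.

\begin{remark}
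Even for positive definite $A$, the quantity $|Ax_i|$ is in general not the norm of $x_i$ for the inner product defined by $A$. We therefore keep $A$ throughout, and assume neither symmetry nor definiteness.
\end{remark}

A \emph{pattern} is a tuple $C=(C_1,\dots,C_n)$ of nonempty subsets of $[n]$. There are at most $Q=2^{n^2}$ patterns. Equation~\eqref{eq:dyn} reads $x(t+1)=M_{C(t)}x(t)$, where $M_C$ is a row-stochastic $n\times n$ matrix that depends only on $C$ and $h$. For a \emph{word} $W=(C^0,\dots,C^{k-1})$ of patterns, put $M_W=M_{C^{k-1}}\cdots M_{C^0}$. Row-stochastic matrices do not increase $\|\cdot\|$, and they fix the \emph{constant configurations} $(y,\dots,y)$.

Following~\cite{CCG}, a subset of $\R^d$ is \emph{quiescent} for a trajectory if, after some time, no token enters or leaves it. Our problem is to describe $x(t)$ as $t\to\infty$, including the tokens that stay outside the quiescent sets around the vertices.

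\section{Macro-level properties: vertices and their leaders}

By~\eqref{eq:dyn}, the compact sets $K_t=\Conv\{x_1(t),\dots,x_n(t)\}$ decrease. They therefore converge in the Hausdorff metric to $K=\bigcap_tK_t$. Every limit point $z\in X$ of the trajectory satisfies $\Conv\{z_1,\dots,z_n\}=K$. Thus $K$ is a polytope, as in~\cite[Theorem~3.1]{CCG}, and $z$ has a token at each point of the vertex set $V$ of $K$.

\begin{theorem}\longthmtitle{Leaders and followers}\label{thm:leaders}
For every $A$ and every $x(0)$, there are a time $T$ and disjoint nonempty sets $I_v\subset[n]$, $v\in V$, with the following properties.
\begin{enumerate}[\upshape(i)]
\item For $i\in I_v$ and $t\ge T$, we have $C_i(t)=I_v$ and
\[
x_i(t)-v=(1+\alpha)^{-(t-T)}\,(x_i(T)-v).
\]
\item For $i\in[n]$ and $t\ge T$, the set $C_i(t)$ contains one of the sets $I_v$.
\item If $V=\{v\}$, then $I_v=[n]$. Otherwise every $v\in V$ satisfies $Av\ne0$ and
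\[
\liminf_{t\to\infty}\,\ip{u(v)}{v-x_j(t)}\ge\delta\qquad\text{for all }j\notin I_v .
\]
\end{enumerate}
\end{theorem}

We call the tokens in the sets $I_v$ \emph{leaders}, extending a term from~\cite{AFZ}, and the other tokens \emph{followers}.

\begin{proof}
Call a sequence of times $t_k\to\infty$ \emph{good} if $x(t_k)$ converges to some $z$, the pattern $C(t_k)=C$ does not depend on $k$, and each $u(x_i(t_k))$ converges to some $u_i$. Every infinite set of times contains a good sequence. Along it, $x(t_k+1)$ converges to $z'=M_Cz$. Fix $v\in V$. We claim that if $z_i'=v$, then
\begin{equation}\label{eq:claim}
z_i=v,\qquad C_i=\{j:z_j=v\},\qquad \ip{u_i}{v-z_j}\ge\delta\quad\text{for }j\notin C_i .
\end{equation}
Indeed, $z_i'$ is a convex combination, with positive weights, of $z_i$ and the points $z_l$, $l\in C_i$. These points lie in $K$ and $v$ is extreme, so they all equal $v$. An index $l$ maximizing $\ip{u(x_i(t_k))}{x_l(t_k)}$ belongs to $C_i$. Hence, for $j\notin C_i$,
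\[
\max_{l\in C_i}\ip{u(x_i(t_k))}{x_l(t_k)-x_j(t_k)}>\delta .
\]
In the limit we get $\ip{u_i}{v-z_j}\ge\delta$, and in particular $z_j\neq v$. This proves~\eqref{eq:claim}.

Since $z'$ has a token at $v$, it follows that each $z_j$ either equals $v$ or is at distance at least $\delta$ from $v$. Every limit point arises from a good sequence, so the same holds for $z'$. Let
\[
I(t)=\{i:|x_i(t)-v|<\delta/2\}.
\]
Along a good sequence we then have, for large $k$, $I(t_k)=\{j:z_j=v\}$ and $I(t_k+1)=\{j:z'_j=v\}$. We deduce that, for all large $t$,
\[
\emptyset\ne I(t+1)\subset I(t),\qquad C_i(t)=I(t)\quad\text{for }i\in I(t+1).
\]
Otherwise the times at which this fails would contain a good sequence, contradicting~\eqref{eq:claim}.

So $I(t)$ is eventually equal to a nonempty set $I_v$. The tokens of $I_v$ converge to $v$, their only possible limit point, and eventually each of them has neighborhood $I_v$. From then on their mean is constant by~\eqref{eq:dyn}, so it equals $v$. This gives (i), and shows that the sets $I_v$ are disjoint.

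For (ii), let $v$ be a vertex maximizing $\ip{u(x_i(t))}{\cdot}$ on $K$. For $j\in I_v$ and $k\in[n]$,
\[
\ip{u(x_i(t))}{x_k(t)-x_j(t)}\le\dist(x_k(t),K)+|x_j(t)-v|,
\]
and the right side is less than $\delta$ for large $t$.

The first assertion of (iii) is clear. Suppose that $v'\neq v$ is another vertex. If $i\in I_v$, then $z_i'=v$ along every good sequence, so~\eqref{eq:claim} gives
\begin{equation}\label{eq:liminf}
\liminf_{t\to\infty}\,\ip{u(x_i(t))}{v-x_j(t)}\ge\delta\qquad(j\notin I_v).
\end{equation}
Taking $j\in I_{v'}$ shows that $\ip{Ax_i(t)}{v-v'}>0$ for large $t$. Averaging over $i\in I_v$ gives $\ip{Av}{v-v'}>0$. Hence $Av\ne0$ and $u(x_i(t))\to u(v)$, and (iii) follows from~\eqref{eq:liminf}.
\end{proof}

\begin{corollary}\longthmtitle{Optimal radius of the quiescent sets}\label{cor:quiescent}
For every $A$, every $v\in V$ and every $0<\eps<\delta$, the ball $B(v,\eps)$ and the set $\{y:\ip{u(v)}{v-y}<\eps\}$ are quiescent. The tokens that remain in them converge to $v$ at the rate $(1+\alpha)^{-t}$. For $A=\Id$, this conclusion is false in general for each $\eps>\delta$.
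\end{corollary}

\begin{proof}
By (i) and (iii), both sets eventually contain exactly the tokens of $I_v$. For the last assertion, place two tokens at $\pm v$, where $\delta<2|v|<\eps$. Neither moves, and both lie in $B(v,\eps)$.
\end{proof}

The next lemma explains how (ii) controls the followers. Let $\I=\{I_1,\dots,I_r\}$, $r\ge1$, be a family of disjoint nonempty subsets of $[n]$. A pattern is \emph{adapted} to $\I$ if $C_i=I_a$ whenever $i\in I_a$, and every $C_i$ contains a member of $\I$. A word is adapted if all its patterns are. Let $\pi(x)\in(\R^d)^r$ be the list of the means of $x$ over $I_1,\dots,I_r$. By Theorem~\ref{thm:leaders}, the patterns of any trajectory are eventually adapted to one fixed family.

\begin{lemma}\label{lem:contract}
If $C$ is adapted, then $\pi\circ M_C=\pi$, and $\|M_Cx-M_Cy\|\le\rho\|x-y\|$ whenever $\pi(x)=\pi(y)$.
\end{lemma}

\begin{proof}
The first assertion follows by summing~\eqref{eq:dyn} over $I_a$. Let $z=x-y$. Each $C_i$ contains a nonempty set over which $z$ sums to zero. So the mean of $z$ over $C_i$ has norm at most $(1-1/n)\|z\|$, and $\|M_Cz\|\le(1-h/n)\|z\|$.
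\end{proof}

If $W$ is a nonempty adapted word, $M_W$ therefore has exactly one fixed point in each fiber of $\pi$. The powers of $M_W$ converge to a row-stochastic matrix $\Pi_W$, and $\Pi_Wx$ is the fixed point in the fiber of $x$.

\section{Micro-level properties: asymptotic periodicity}

In this section $A\ne0$. The trivial case $A=0$ is included in Theorem~\ref{thm:class}. Define
\[
P_{ijl}(x)=\ip{Ax_i}{x_l-x_j}^2-\delta^2|Ax_i|^2,\qquad
\Sigma=\bigcup_{i,j,l\in[n]}\{x\in X:P_{ijl}(x)=0\}.
\]
Outside the algebraic set $\Sigma$, no comparison in~\eqref{eq:neigh} is an equality. Hence the pattern is constant on every connected set that avoids $\Sigma$.

\begin{definition}\longthmtitle{Regular configurations}
A configuration $x(0)$ is \emph{regular} if its trajectory satisfies $\inf_{t\ge0}\dist(x(t),\Sigma)>0$.
\end{definition}

\begin{theorem}\longthmtitle{Geometric convergence to a periodic orbit}\label{thm:periodic}
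\begin{enumerate}[\upshape(i)]
\item Let $x(0)$ be regular. Then its sequence of patterns is eventually periodic. If $q$ is the least eventual period, there is a trajectory $y(t)$ of~\eqref{eq:dyn} with least period $q$ such that
\[
\|x(t)-y(t)\|=O(\rho^t),\qquad \rho=1-\frac{\alpha}{(1+\alpha)n}.
\]
Every $\tilde x(0)$ close enough to $x(0)$ is regular, has the same sequence of patterns, and satisfies $\|\tilde x(t)-x(t)\|\le\|\tilde x(0)-x(0)\|$ for all $t$.
\item The configurations that are not regular form a closed set of Hausdorff dimension at most $nd-1$. More generally, if a linear subspace $X_0\subset X$ contains the constant configurations, then the nonregular points of $X_0$ form a set of Hausdorff dimension at most $\dim X_0-1$.
\end{enumerate}
\end{theorem}

In particular, the regular configurations form an open dense set of full measure. The proof uses two lemmas. The first says that few words are realized near a fiber whose periodic points avoid $\Sigma$.

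\begin{lemma}\label{lem:words}
Fix a family $\I$, a closed ball $B\subset X$ centered at $0$, and $a\in(\R^d)^r$. Suppose that, for every nonempty adapted word $W$, the fixed point of $M_W$ in $\pi^{-1}(a)$ is not in $\Sigma$. Then for every $\kappa>0$ there are $\eps,c>0$ and an integer $L\ge1$ with the following property. Put
\[
Y_\eps=\{y\in B:\|\pi(y)-a\|\le\eps\},
\]
and let $\mathcal L_k$ be the set of adapted words that occur as the first $k$ patterns of a trajectory starting in $Y_\eps$. Then $\#\mathcal L_k\le c\,Q^{\kappa k}$ for every multiple $k$ of $L$.
\end{lemma}

\begin{proof}
Note that $M_CY_\eps\subset Y_\eps$ for every adapted $C$.

\textbf{Visits near $\Sigma$ are rare:} We claim that there are $L$ and $\eps$ such that
\begin{equation}\label{eq:rare}
\#\{0\le s<L:\dist(y^s,\Sigma)\le\eps\}\le\kappa L
\end{equation}
whenever $y^0\in Y_\eps$ and $y^{s+1}=M_{C^s}y^s$, with arbitrary adapted patterns $C^s$.

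Suppose not, and choose for each $L$ a counterexample with $\eps=1/L$. Let $\Omega$ be the compact space of infinite sequences of adapted patterns. Consider the continuous map
\[
S:\Omega\times B\to\Omega\times B,\qquad
S\big((C^0,C^1,\dots),y\big)=\big((C^1,C^2,\dots),M_{C^0}y\big).
\]
Extend the word of the $L$th counterexample to an element of $\Omega$, and take the uniform measure on the first $L$ terms of the resulting $S$-orbit. Any weak limit point $\mu$ of these measures is an $S$-invariant probability measure. Let $\nu$ be its marginal on $B$, regarded as a measure on $X$. For each $\eta>0$, the portmanteau theorem shows that the closed set $\{y\in Y_\eta:\dist(y,\Sigma)\le\eta\}$ has $\nu$-measure at least $\kappa$. Hence $\nu(\Sigma\cap\pi^{-1}(a))\ge\kappa$.

Real algebraic sets satisfy the descending chain condition. So there is a minimal algebraic set $Z\subset\Sigma\cap\pi^{-1}(a)$ with $\nu(Z)>0$. Apply the Poincar\'e recurrence theorem to $\Omega\times(Z\cap B)$. Since there are only countably many words, it yields a nonempty adapted word $W$ with $\nu(Z\cap M_W^{-1}Z)>0$. This intersection is algebraic, so minimality gives $M_WZ\subset Z$. As $Z$ is a nonempty closed subset of $\pi^{-1}(a)$, it contains the fixed point of the contraction $M_W$ on this fiber. This contradicts the hypothesis, and proves~\eqref{eq:rare}.

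\textbf{Counting words:} Let $D\subset Y_\eps$ have diameter at most $\eps$. Consider the adapted words of length $L$ realized by trajectories starting in $D$. Their prefixes form a rooted tree in which each node has at most $Q$ children.

Suppose that a node $U$ has more than one child. Then $M_UD$ contains two points with different patterns, and the segment between them meets $\Sigma$. Since $M_UD$ has diameter at most $\eps$, all its points are within $\eps$ of $\Sigma$. By~\eqref{eq:rare}, each path from the root to a leaf contains at most $\kappa L$ such nodes. The tree therefore has at most $Q^{\kappa L}$ leaves.

For each leaf $U$, the set $M_UD$ is again a subset of $Y_\eps$ of diameter at most $\eps$. By induction, at most $Q^{\kappa k}$ adapted words of length $k$ are realized from $D$ when $L$ divides $k$. Finally, $Y_\eps$ is a finite union of such sets $D$.
\end{proof}

The second lemma is a standard estimate for sublevel sets. We use the following form of Wongkew's theorem~\cite{W}. If $G$ is a nonzero polynomial on $\R^m$ of degree at most $D$ and $0<r\le1$, then the points of a ball of radius $R$ that lie within $r$ of $\{G=0\}$ form a set of volume at most $c(m,D,R)\,r$.

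\begin{lemma}\label{lem:sublevel}
Let $B\subset\R^m$ be bounded and let $x^*\in\R^m$. There are $c,\eta_0>0$ with the following property. If $F$ is a polynomial of degree at most $4$ with $|F(x^*)|=1$, and $0<\eta<\eta_0$, then $\{x\in B:|F(x)|\le\eta\}$ is covered by at most $c\,\eta^{-(m-1)/4}$ cubes of side at most $c\,\eta^{1/4}$.
\end{lemma}

\begin{proof}
Let $\Gamma=b+[0,r]^m$ be a cube that meets $B$, with $r\le1$. By the equivalence of norms on polynomials of degree at most $4$, the coefficients of $y\mapsto F(b+ry)$ are bounded by a constant times $\max_\Gamma|F|$. Evaluating at $y=(x^*-b)/r$ gives $\max_\Gamma|F|\ge c_1r^4$, where $c_1>0$ depends only on $m$, $B$ and $x^*$.

Choose $r$ with $c_1r^4=2\eta$, and take a grid of cubes of side $r$. A cube that meets $\{x\in B:|F(x)|\le\eta\}$ also contains a point where $|F|\ge2\eta$. It therefore meets the zero set of $F^2-\eta^2$. For $\eta<1$ this polynomial is nonzero, and its degree is at most $8$. By Wongkew's theorem these cubes have total volume $O(r)$, so there are $O(r^{1-m})$ of them.
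\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:periodic}]
(i) Let $\gamma=\inf_t\dist(x(t),\Sigma)>0$. The pattern is constant on the open ball of radius $\gamma$ around each $x(t)$. Suppose that $\|\tilde x(0)-x(0)\|<\gamma$. By induction, the two trajectories have the same patterns and their distance does not increase. In particular $\tilde x(0)$ is regular.

The trajectory is bounded, so $\|x(t_2)-x(t_1)\|<\gamma$ for some $t_1<t_2$. The same argument gives $C(t_1+s)=C(t_2+s)$ for all $s\ge0$. Let $q$ be the least eventual period. Choose $t_0$ such that from time $t_0$ on the patterns are $q$-periodic and adapted to $\{I_v\}_{v\in V}$, and let $W=(C(t_0),\dots,C(t_0+q-1))$. Put $y(t_0)=\Pi_Wx(t_0)$ and $y(t+1)=M_{C(t)}y(t)$. This sequence is $q$-periodic, and $\|x(t)-y(t)\|=O(\rho^t)$ by Lemma~\ref{lem:contract}.

For large $t$ this distance is less than $\gamma$, so the pattern of $y(t)$ is $C(t)$. Thus $y$, extended periodically to all $t\ge0$, is a trajectory of~\eqref{eq:dyn}. Its least period is $q$, since that is the least period of its patterns.

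(ii) Closedness follows from (i). Let $m=\dim X_0$. Choose a constant configuration $x^*=(y,\dots,y)$ with $\delta|Ay|=1$. For every row-stochastic matrix $M$,
\begin{equation}\label{eq:normal}
P_{ijl}(Mx^*)=P_{ijl}(x^*)=-1 .
\end{equation}
So $P_{ijl}\circ M$ is a nonzero polynomial on $X_0$ of degree at most $4$.

Consider the countably many matrices $M_U$ and $\Pi_WM_U$, where $U$ is any word, possibly empty, and $W$ is a nonempty word adapted to some family. Let $N_0$ be the set of $x\in X_0$ that one of these matrices sends into $\Sigma$. It is a countable union of proper algebraic subsets of $X_0$, so $\dim_HN_0\le m-1$.

Fix a word $U$, of length $T$ say, and a family $\I$. Let $E$ be the set of nonregular $x\in X_0\setminus N_0$ whose first $T$ patterns form $U$ and whose later patterns are all adapted to $\I$. By Theorem~\ref{thm:leaders}, countably many such sets cover the nonregular points of $X_0\setminus N_0$. It suffices to show that $\dim_HE\le m-1$.

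Fix $x^\circ\in E$ and $\kappa>0$. Let $B$ be the closed ball of radius $\|x^\circ\|+1$ centered at $0$, and let $a=\pi(M_Ux^\circ)$. The fixed points in Lemma~\ref{lem:words} are the points $\Pi_WM_Ux^\circ$, which avoid $\Sigma$ because $x^\circ\notin N_0$. Take $\eps$, $L$ and $\mathcal L_k$ from that lemma. Let $\mathcal O\subset B$ be a neighborhood of $x^\circ$ in $X_0$ with $M_U\mathcal O\subset Y_\eps$.

Let $x\in E\cap\mathcal O$, and let $k$ be a multiple of $L$. The trajectory of $x$ never meets $\Sigma$, and $x$ is not regular, so $\liminf_t\dist(x(t),\Sigma)=0$. Choose $t\ge T+k$ with $\dist(x(t),\Sigma)\le\rho^k$. Since $x(t-k)\in Y_\eps$, the word $W=(C(t-k),\dots,C(t-1))$ belongs to $\mathcal L_k$. The points $x(t-k)$ and $x(T)=M_Ux$ lie in $B$ and in the same fiber of $\pi$. Lemma~\ref{lem:contract} gives
\[
\|x(t)-M_WM_Ux\|\le\rho^k\operatorname{diam}B .
\]
Polynomials are Lipschitz on bounded sets. Hence there is $c'$, independent of $k$, such that
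\[
E\cap\mathcal O\subset\bigcup_{W\in\mathcal L_k}\ \bigcup_{i,j,l}
\big\{x\in X_0\cap B:|P_{ijl}(M_WM_Ux)|\le c'\rho^k\big\}.
\]
By~\eqref{eq:normal} and Lemmas~\ref{lem:words} and~\ref{lem:sublevel}, the right side is covered by $O(Q^{\kappa k}\rho^{-k(m-1)/4})$ cubes of side $O(\rho^{k/4})$. Letting $k\to\infty$, we obtain
\[
\dim_H(E\cap\mathcal O)\le m-1+\frac{4\kappa\log Q}{\log(1/\rho)} .
\]
For fixed $\kappa$, countably many of the neighborhoods $\mathcal O$ cover $E$, so $\dim_HE$ obeys the same bound. Letting $\kappa\to0$ completes the proof.
\end{proof}

\section{Convergence and the query--key matrix}

We now determine the matrices for which the limit in Theorem~\ref{thm:periodic} must be an equilibrium.

\begin{theorem}\longthmtitle{Characterization of convergence}\label{thm:class}
There is an absolute constant $n_0$ such that the following holds for all $\alpha,\delta>0$, all $d\ge1$ and all $A\in\R^{d\times d}$.
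\begin{enumerate}[\upshape(i)]
\item If $A+A^T$ is negative semidefinite, then for every $x(0)$ all tokens converge to a common point, at the rate $(1+\alpha)^{-t}$.
\item If $\rank A=1$, then for every $x(0)$ the pattern is eventually constant and all tokens converge, with error $O(\rho^t)$.
\item For every other $A$ and every $n\ge n_0$, there is a nonempty open subset of $X$ on which the trajectories converge to periodic orbits of least period at least two.
\end{enumerate}
\end{theorem}

In particular, all trajectories converge when $d=1$. For (iii), we first show that near a suitable line the neighborhood rule is close to a scalar rule that does not depend on $A$. The constant $72$ is chosen to make the numbers below integers.

\begin{lemma}\label{lem:line}
Suppose that $\rank A\ge2$ and that $A+A^T$ is not negative semidefinite. For every $\eta>0$, there are an open convex set $\mathcal U\subset\R^d$ and an affine function $\sigma:\R^d\to\R$ such that $\sigma(\mathcal U)\supset[-12,16]$ and
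\[
\Big|\frac{72}{\delta}\ip{u(y)}{y'-y''}-\sigma(y)\big(\sigma(y')-\sigma(y'')\big)\Big|\le\eta
\qquad(y,y',y''\in\mathcal U).
\]
\end{lemma}

\begin{proof}
Choose $e$ with $\ip{Ae}{e}=1$. The range of $A$ has dimension at least two, so there is $f$ with $|Af|=1$ and $\ip{Af}{e}=0$. For large $R$, put $y(s)=\frac{\delta R}{72}(se+Rf)$. For $s,s',s''\in[-12,16]$, we have $Ay(s)\neq0$ and
\[
\frac{72}{\delta}\ip{u(y(s))}{y(s')-y(s'')}=\frac{R}{|sAe+RAf|}\,s(s'-s'').
\]
Fix $R$ so large that this is always within $\eta/2$ of $s(s'-s'')$. Choose an affine $\sigma$ with $\sigma(y(s))=s$. By continuity, a small enough convex neighborhood $\mathcal U$ of the segment $y([-12,16])$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
(i) Suppose that $v\ne v'$ are vertices of $K$. Theorem~\ref{thm:leaders}(iii) gives $\ip{Av}{v-v'}>0$ and $\ip{Av'}{v'-v}>0$. Adding these gives $\ip{A(v-v')}{v-v'}>0$, which is impossible. So $K$ is a point, and Theorem~\ref{thm:leaders}(i) applies to all tokens.

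(ii) Write $Ay=\ell(y)\,b$, with $|b|=1$ and $\ell$ linear. We may assume that $K$ is not a point. By Theorem~\ref{thm:leaders}(iii), each vertex $v$ has $u(v)=\pm b$ and is the only maximizer of $\ip{u(v)}{\cdot}$ on $K$. Thus $K=[v_-,v_+]$, with $\ell(v_-)<0<\ell(v_+)$.

Put $\sigma(y)=\ip{b}{v_+-y}$. Since $\sigma(v_+)=0<\sigma(v_-)$, there are $\gamma>0$ and $\sigma_0$ such that $\ell=\gamma(\sigma_0-\sigma)$ on $K$. Therefore, as $t\to\infty$,
\begin{equation}\label{eq:ell}
\ell=\gamma(\sigma_0-\sigma)+o(1)\quad\text{uniformly on }K_t .
\end{equation}
Let $i$ be a follower, so that $\liminf_t\sigma(x_i(t))\ge\delta$. Suppose that $\ell(x_i(t))>0$ for infinitely many $t$. Then $\sigma_0\ge\delta$ by~\eqref{eq:ell}.

At any such time that is large enough, $i$ sees $I_{v_+}$, where $\sigma=o(1)$, and it sees only tokens with $\sigma\le\delta+o(1)$. The mean $m_i(t)$ of its neighbors thus satisfies
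\[
\sigma(m_i(t))\le\delta(1-1/n)+o(1).
\]
By~\eqref{eq:ell} we get $\ell(m_i(t))>0$, and so $\ell(x_i(t+1))>0$. By induction the last display holds for all large $t$. Then~\eqref{eq:dyn} gives $\limsup_t\sigma(x_i(t))\le\delta(1-1/n)$, a contradiction.

By symmetry, $\ell(x_i(t))<0$ also holds only finitely often. Hence every follower eventually has $Ax_i(t)=0$ and $C_i(t)=[n]$. The pattern is eventually constant and adapted, and Lemma~\ref{lem:contract} gives (ii).

(iii) We build a large group of tokens that is pushed back toward a threshold from both sides. All implied constants below are absolute. We first choose a small absolute constant $\eps>0$, and then take $N$ large in terms of $\eps$ alone.

\textbf{The configuration:} Write $n=4N+5+r$ with $0\le r\le3$. Split the tokens into six groups $G_1,\dots,G_6$ of sizes
\[
1,\quad N,\quad 4,\quad N,\quad N,\quad N+r .
\]
Let $X_0$ be the subspace of configurations that are constant on each group. Take $\mathcal U$ and $\sigma$ from Lemma~\ref{lem:line}, with $\eta=\eps^2$. Tokens at the same point have the same neighbors and $\mathcal U$ is convex, so $X_0\cap\mathcal U^n$ is invariant.

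Let $s_a$ be the value of $\sigma$ on $G_a$, and write
\begin{align*}
s_1&=15+\zeta_1,& s_2&=9+\xi,& s_3&=7+\tfrac9{10}\xi+\zeta_3,\\
s_4&=5+\tfrac45\xi+\zeta_4,& s_5&=1+\tfrac35\xi+\zeta_5,& s_6&=-11+\zeta_6 .
\end{align*}
Let $\mathcal B\subset X_0\cap\mathcal U^n$ be the set where $|\xi|\le\eps$ and all $|\zeta_a|\le\eps^2$. It has nonempty interior in $X_0$.

\textbf{The neighborhoods:} Put $D_{ab}=\max_c s_a(s_c-s_b)$. By Lemma~\ref{lem:line}, $G_a$ sees $G_b$ if $D_{ab}<72-\eps^2$, and does not see it if $D_{ab}>72+\eps^2$. On $\mathcal B$,
\[
(D_{ab})=\begin{pmatrix}
0&90&120&150&210&390\\
0&54&72&90&126&234\\
0&42&56&70&98&182\\
0&30&40&50&70&130\\
0&6&8&10&14&26\\
286&220&198&176&132&0
\end{pmatrix}+O(\eps).
\]
So $G_1$ and $G_6$ see only themselves and do not move. For $a=3,4,5$, the group $G_a$ sees exactly $G_1,\dots,G_{a+1}$. The group $G_2$ sees $G_1$, $G_2$ and possibly $G_3$. Moreover,
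\[
D_{23}=s_2(s_1-s_3)=72-\xi/10+O(\eps^2).
\]
For small $\eps$, it follows that $G_2$ sees $G_3$ if $\xi\ge\eps/2$, and does not see it if $\xi\le-\eps/2$.

\textbf{Invariance of $\mathcal B$:} Primes denote values after one step. As $\sigma$ is affine, \eqref{eq:dyn} gives
\begin{equation}\label{eq:xi}
\xi'-\xi=
\begin{cases}
h\,\dfrac{s_1-s_2+4(s_3-s_2)}{N+5}=h\,\dfrac{-2+O(\eps)}{N+5}&\text{if $G_2$ sees $G_3$},\\[2ex]
h\,\dfrac{s_1-s_2}{N+1}=h\,\dfrac{6+O(\eps)}{N+1}&\text{otherwise}.
\end{cases}
\end{equation}
For large $N$ this step is shorter than $\eps/2$, and it points toward $0$ when $|\xi|\ge\eps/2$. Hence $|\xi'|\le\eps$.

Up to errors $O(1/N)$, the means of $\sigma$ over the neighborhoods of $G_3$, $G_4$ and $G_5$ are, respectively,
\begin{align*}
\tfrac12(s_2+s_4)&=7+\tfrac9{10}\xi+\tfrac12\zeta_4,\\
\tfrac13(s_2+s_4+s_5)&=5+\tfrac45\xi+\tfrac13(\zeta_4+\zeta_5),\\
\tfrac14(s_2+s_4+s_5+s_6)&=1+\tfrac35\xi+\tfrac14(\zeta_4+\zeta_5+\zeta_6).
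\end{align*}
Since $\xi'-\xi=O(h/N)$, we obtain for $a=3,4,5$ that
\[
|\zeta_a'|\le(1-h)\eps^2+h\big(\tfrac34\eps^2+O(1/N)\big)\le\eps^2 ,
\]
provided that $N$ is large in terms of $\eps$. Thus $\mathcal B$ is invariant for all $n\ge n_0$, with $n_0$ absolute.

\textbf{An open set:} By Theorem~\ref{thm:periodic}(ii) applied to $X_0$, the set $\mathcal B$ contains a regular point $x(0)$. By~\eqref{eq:xi}, a token $i\in G_2$ satisfies
\[
|\sigma(x_i(t+1))-\sigma(x_i(t))|\ge\frac h{N+5}\qquad\text{for all }t .
\]
By Theorem~\ref{thm:periodic}(i), every configuration in a small neighborhood of $x(0)$ in the full space $X$ is regular, and its trajectory satisfies this inequality with half the constant. Such a trajectory converges to a periodic orbit, which cannot be an equilibrium.
\end{proof}

\section{Localmax dynamics with the identity matrix}\label{sec:five}

In the setting $A=\Id$ of~\cite{CCG}, five tokens already produce oscillations, and we can prescribe the period.

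\begin{theorem}\longthmtitle{All periods, and uncountable limit sets}\label{thm:five}
Let $A=\Id$, $d\ge2$ and $\alpha,\delta>0$.
\begin{enumerate}[\upshape(i)]
\item For all $n\ge5$ and $q\ge2$, there is a nonempty open subset of $X$ on which the trajectories converge to periodic orbits of least period $q$.
\item For $n=5$, there is a nonempty smooth hypersurface in $X$ on which the trajectory of the fifth token has uncountably many limit points.
\end{enumerate}
In particular, for $n=5$, the initial configurations whose trajectories do not converge to a periodic orbit form a set of Hausdorff dimension exactly $nd-1$.
\end{theorem}

We reduce the dynamics to a map of an interval. In a coordinate plane of $\R^d$, let
\[
v=(30,17),\qquad w=(-30,17),\qquad z=(-28,-23),\qquad p=\frac{v+z}2=(1,-3).
\]
For $0\le s\le1$, put
\[
y(s)=(1-s)\,\frac{v+w}2+s\,\frac{v+w+p}3=\frac13\,(s,\,51-20s),
\]
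and let $x[s]=(v,w,z,p,y(s),\dots,y(s))\in X$. Define
\[
g(s)=\frac{\ip{y(s)}{v-p}}{|y(s)|}=\frac{20+29\tau}{\sqrt{1+\tau^2}},
\qquad \tau=\frac{s}{51-20s}\in\Big[0,\frac1{31}\Big].
\]
The function $g$ has positive derivative, $g(0)=20$ and $g(1)=649/\sqrt{962}<21$. Finally, let
\[
f_0(s)=\mu_0s,\qquad f_1(s)=1-\mu_1(1-s),\qquad
\mu_0=1-\frac{2h}{n-2},\qquad\mu_1=1-\frac{3h}{n-1}.
\]
Both slopes lie in $(0,1)$.

\begin{lemma}\label{lem:reduce}
Let $0<\theta<1$ and $\delta=g(\theta)$. At $x[s]$, we have $C_i=\{i\}$ for $i\le3$, $C_4=\{1,3,4\}$, and $C_i\setminus\{4\}=\{1,2,5,\dots,n\}$ for $i\ge5$. All the comparisons with $\delta$ that decide these relations are strict. A token $i\ge5$ sees token $4$ if and only if $s\le\theta$. The dynamics sends $x[s]$ to $x[f_1(s)]$ if $s\le\theta$, and to $x[f_0(s)]$ if $s>\theta$.
\end{lemma}

\begin{proof}
We have $20<\delta<21$. The table lists $\max_k\ip{x_i}{x_k-x_j}$, with $x_i$ indexing the rows and $x_j$ the columns, together with the threshold $\delta|x_i|$. The entries for $y(s)$ are affine in $s$, so it is enough to check them at $s=0$ and $s=1$.
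\[
\begin{array}{c|ccccc|c}
 & v & w & z & p & y(s) & \delta|x_i|\\ \hline
v & 0 & 1800 & 2420 & 1210 & \ge900 & <725\\
w & 1800 & 0 & 740 & 1270 & \ge900 & <725\\
z & 2544 & 864 & 0 & 1272 & \ge1560 & <761\\
p & 62 & 122 & 0 & 31 & \ge215/3 & \in(63,67)
\end{array}
\]
This determines $C_1,\dots,C_4$.

In the direction of $y(s)$, the token $v$ has maximal score. The gap of $w$ is $60\tau/\sqrt{1+\tau^2}<2$, the gap of $p$ is $g(s)$, and the gap of $z$ is $2g(s)\ge40$. Since $y(s)=(1-\frac s3)\frac{v+w}2+\frac s3p$, its own gap is less than $8$. This determines $C_i$ for $i\ge5$.

The first four tokens do not move. The neighborhood of each other token has mean
\[
\frac{3y(1)+(n-4)y(s)}{n-1}\quad\text{if }s\le\theta,\qquad
\frac{2y(0)+(n-4)y(s)}{n-2}\quad\text{if }s>\theta .
\]
Substituting in~\eqref{eq:dyn} gives $f_1$ and $f_0$.
\end{proof}

The next lemma belongs to the theory of piecewise affine interval maps with irrational rotation number~\cite{Ke,LN,GLN}. We include a proof, based on the usual conjugating series, because we must allow either branch at the threshold.

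\begin{lemma}\label{lem:irrational}
There is $\theta\in(0,1)$ with the following property. Let $(s_t)$ be a sequence in $[0,1]$ such that, for each $t$, either $s_t\le\theta$ and $s_{t+1}=f_1(s_t)$, or $s_t\ge\theta$ and $s_{t+1}=f_0(s_t)$. Then the closure of $\{s_t:t\ge0\}$ is uncountable.
\end{lemma}

\begin{proof}
Fix an irrational $\beta\in(0,1)$. For $0\le\xi<1$, put
\[
\Phi(\xi)=(1-\mu_1)\sum_{j\ge1}\mu_1^{\,j-1}\mu_0^{\lceil(j-\xi)/\beta\rceil-j}.
\]
The exponents of $\mu_0$ are nonnegative and not all zero, so $0<\Phi<1$. Each term is nondecreasing in $\xi$, and the jump points $j-k\beta$ are dense in $(0,1)$. Hence $\Phi$ is strictly increasing. Direct substitution gives
\begin{equation}\label{eq:conj}
\begin{aligned}
\Phi(\xi+1-\beta)&=f_1(\Phi(\xi))&&(0\le\xi<\beta),\\
\Phi(\xi-\beta)&=f_0(\Phi(\xi))&&(\beta\le\xi<1).
\end{aligned}
\end{equation}
Let $\theta=\Phi(\beta)$ and $J=[f_0(\theta),f_1(\theta)]$. Both allowed moves preserve $J$. Below $J$, the sequence follows $f_1$, whose iterates tend to $1$, and it cannot jump over $J$. The situation above $J$ is symmetric. So $s_t\in J$ for all large $t$.

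Let $\psi(s)$ be the Lebesgue measure of $\{\xi:\Phi(\xi)\le s\}$. It is continuous, because $\Phi$ is injective. By~\eqref{eq:conj}, $\Phi(1-\beta)=f_1(f_0(\theta))$. Also, $f_1\circ f_0-f_0\circ f_1=(1-\mu_0)(1-\mu_1)>0$. Therefore
\[
f_0(s)<\Phi(1-\beta)\le f_1(s)\qquad(s\in J).
\]
Together with~\eqref{eq:conj}, this gives, for $s\in J$,
\[
\psi(f_1(s))=\psi(s)+1-\beta\quad\text{if }s\le\theta,\qquad
\psi(f_0(s))=\psi(s)-\beta\quad\text{if }s\ge\theta .
\]
Thus $\psi(s_t)$ eventually follows an irrational rotation modulo one, and is dense in $[0,1]$. So $\psi$ maps the closure of $\{s_t\}$ onto $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
By scaling, it is enough to construct each example for one value of $\delta$.

(i) Let $s_0\in(0,1)$ be the fixed point of $f_0^{q-1}\circ f_1$. Put $s_j=f_0^{j-1}(f_1(s_0))$ for $1\le j\le q$, so that $s_1>\dots>s_{q-1}>s_q=s_0$. Let $\theta\in(s_0,s_{q-1})$ and $\delta=g(\theta)$. By Lemma~\ref{lem:reduce}, the configurations $x[s_0],\dots,x[s_{q-1}]$ form a periodic orbit. Token $5$ sees token $4$ exactly once in every $q$ steps, so the patterns have least period $q$.

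These configurations do not depend on $\theta$, and none of their tokens is zero. Each of them therefore belongs to $\Sigma$ for only finitely many values of $\delta$. Choose $\theta$ so as to avoid these values. Then $x[s_0]$ is regular, and Theorem~\ref{thm:periodic}(i) gives the open set.

(ii) Take $\theta$ from Lemma~\ref{lem:irrational}, and let $\delta=g(\theta)$. Let $\mathcal N$ be the open $\eta$-neighborhood in $X$ of the segment $\Lambda=\{x[s]:0\le s\le1\}$. For small $\eta$, the strict comparisons of Lemma~\ref{lem:reduce} persist, so only the two patterns of that lemma occur in $\mathcal N$. Their matrices map $\Lambda$ into itself and do not increase distances. Hence $\mathcal N$ is invariant.

Given $x(0)\in\mathcal N$, define $\hat p$, $\hat y(s)$, $\hat x[s]$ and $\hat\Lambda$ by the same convex combinations as before, with $(x_1(0),x_2(0),x_3(0))$ in place of $(v,w,z)$. The two matrices act on $\hat\Lambda$ by $f_0$ and $f_1$. Both patterns are adapted to $\{\{1\},\{2\},\{3\}\}$, and $\hat\Lambda$ lies in the fiber of $x(0)$. By Lemma~\ref{lem:contract}, $\dist(x(t),\hat\Lambda)\to0$.

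Let $\hat g(s)$ be the gap of token $4$ as seen from token $5$ in $\hat x[s]$. As $\eta\to0$, it tends to $g$ uniformly on $[0,1]$. For $s$ near $\theta$, token $1$ is the only maximizer of the score, so
\[
\hat g(s)=\frac{\ip{\hat y(s)}{x_1(0)-\hat p}}{|\hat y(s)|},
\]
and there the convergence holds in $C^1$. The value $\hat g(\theta)$ is a smooth positive function of $x(0)$, homogeneous of degree one, so its gradient does not vanish. Hence
\[
H=\{x(0)\in\mathcal N:\hat g(\theta)=\delta\}
\]
is a smooth hypersurface, and it contains $\Lambda$. Since $g'>0$, for small $\eta$ every point of $H$ satisfies $\hat g<\delta$ on $[0,\theta)$ and $\hat g>\delta$ on $(\theta,1]$.

Let $x(0)\in H$, and let $\Theta$ be the set of $s\in[0,1]$ for which $\hat x[s]$ is a limit point of $x(t)$. It is closed and nonempty. Given $s\in\Theta$, take times along which $x(t)\to\hat x[s]$ and the pattern is constant. Passing to the limit one step later shows that either $s\le\theta$ and $f_1(s)\in\Theta$, or $s\ge\theta$ and $f_0(s)\in\Theta$. So $\Theta$ contains a sequence as in Lemma~\ref{lem:irrational}, and is uncountable. Since $\hat y$ is injective, this proves (ii). The last assertion of the theorem follows from (ii) and Theorem~\ref{thm:periodic}.
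\end{proof}

\section{Future directions}

Three questions are left open by these results.

1) For $A=\Id$ and $d\ge2$, five tokens can fail to converge. We do not know whether five is the least such number.

2) The settling time in Theorem~\ref{thm:leaders} comes from a compactness argument and is not effective. By Theorem~\ref{thm:five}, the period cannot be bounded in terms of $n$, $d$, $\alpha$ and $\delta$. It would be useful to have tail bounds for both quantities for random initial tokens.

3) The proof of Theorem~\ref{thm:leaders} uses that the convex hull shrinks, which relies on the value matrix being a positive multiple of the identity. Other value matrices and feed-forward layers require a different argument.

\end{document}
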